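# Universal source tasks for bisimulation-based policy transfer

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**General Terms**

Theory, Algorithms

**Keywords**

Bisimulation metrics, Policy transfer, Nearest neighbors, Markov decision processes

## 1. MAIN RESULTS

An agent that has solved one Markov decision process (MDP) would like to use the solution in the next. Work on such *transfer* normally starts from the premise that the two tasks are related (see Taylor & Stone, 2009). Castro & Precup (2010) made this premise quantitative. In their algorithm, each target state copies the optimal action of the nearest source state in a bisimulation metric, and the loss is bounded in terms of the distance. The algorithm itself, however, only compares distances, and never needs them to be small. We therefore ask: *can one fixed source serve every target, and how many states does it need?*

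We consider finite MDPs with a common discount factor $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. Unless stated otherwise, the action set is $A=\{0,\dots,m-1\}$ with $m\ge2$. A *target* is any such MDP with rewards in $[0,1]$. Its size is unrestricted and its transitions may be stochastic. A *move* is a pair $x=(r,\mu)$ of a reward and a next-state distribution, and its value is $Q(x)=r+\gamma\mathbb E_\mu V^*$. A state $s$ is specified by its moves $s[a]=(R(s,a),P(s,a))$, so that $Q^*(s,a)=Q(s[a])$.

States of different MDPs are compared in the disjoint union. The bisimulation metric of Ferns, Panangaden & Precup (2004) is the unique pseudometric satisfying

$$d(s,t)=\max_{a}d(s[a],t[a]),\qquad d\big((r,\mu),(r',\mu')\big)=|r-r'|+\gamma W_d(\mu,\mu'),\tag{1}$$

where $W_d$ is the least expected distance under a coupling. The *bisimulation-metric algorithm* plays at $t$ an optimal action of a source state minimizing $d(\cdot,t)$. We call a source **$\varepsilon$-universal** if, in every target, every policy $\pi$ that this algorithm can return satisfies $V^*-V^\pi\le\varepsilon H$ at all states. Thus distances are exact, and the guarantee must hold however ties are broken.

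The guarantees we know of require a nearby source. Castro & Precup bound the loss of one transferred action by $2\min_s d(s,t)$. Following Phillips (2006), Tao, Xu & You (2025a; 2025b) bound the loss of the whole policy by $2H\max_t\min_s d(s,t)$. To obtain universality from these bounds, the source would have to approximate every state of every MDP. The sources below do not attempt this.

**Sources with negative rewards:** If the source's rewards may lie slightly below the target's range, one state per action is enough.

THEOREM 1.1. *For every $0<\varepsilon<1$ and every $\gamma$, there is an $\varepsilon$-universal source with $m$ states and rewards in $[-\varepsilon/2,0]$. No source with fewer states is $\varepsilon$-universal.*

Every state $s$ of this source has $d(s,t)\ge V^*(t)$, so the earlier bounds say nothing about it.

**The lax algorithm:** The lax metric $d_L$ (Taylor, Precup & Panangaden, 2009) replaces the maximum in (1) by the Hausdorff distance between the two sets of moves. Castro & Precup's lax algorithm finds a nearest source state, and plays a target move closest to that state's optimal move.

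THEOREM 1.2. *Let the source have one state and two actions, with rewards $H+1$ and $0$. In every target, with any finite action set, the lax algorithm returns an optimal policy.*

**Sources with the same reward range:** In Castro & Precup's experiments both tasks have rewards in $[0,1]$. Let $N$ be the least number of states of an $\varepsilon$-universal source with rewards in $[0,1]$. Our main result shows that $N$ is doubly exponential in the horizon, and identifies the rate.

THEOREM 1.3. *Fix $m\ge2$ and $0<\varepsilon<1/2$. For the bisimulation-metric algorithm with worst-case tie-breaking, as $\gamma\to1$,*

$$\ln\ln N=H\,\ln m\,\ln\frac1{2\varepsilon}+O(\sqrt H),$$

*where the implied constant depends only on $m$ and $\varepsilon$.*

In particular, suppose we add $\varepsilon/2$ to every reward of the source in Theorem 1.1. Its optimal policy is unchanged, but for $\gamma$ near 1 it is no longer universal.

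**Related ideas:** The closest precedent comes from classification. Hajnal, Liu & Turán (2020) study how many prototypes a nearest-neighbor rule needs to represent a Boolean function, with the same convention on ties. They show that parity on $n$ bits needs $2^n$ prototypes taken from the Boolean cube, but only $n+1$ if real vectors are allowed. Theorems 1.1 and 1.3 give a separation of this kind for planning. Our constructions treat a distance as the value of a control problem, a viewpoint due to Ferns & Precup (2014). The final count in our lower bound adapts the classical packing of $2^n$ cubes around a common corner.

## 2. PROOFS

Auxiliary constants are local to each subsection.

### 2.1 Small universal sources

PROOF OF THEOREM 1.1. Put $\eta=\varepsilon/(2(m-1))$ and $c_i(a)=\eta\cdot((a-i)\bmod m)$. The source has states $s_i$, indexed modulo $m$. At $s_i$, action $a$ has reward $-c_i(a)$ and leads to $s_0$. The only optimal action at $s_i$ is therefore $i$.

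Given a target, let $D=d(s_0,\cdot)$ and $q(t,a)=R(t,a)+\gamma\mathbb E_{P(t,a)}D$. Target rewards are nonnegative, so (1) becomes

$$d(s_i,t)=\max_a\{q(t,a)+c_i(a)\}.$$

Hence $\max_a q(t,a)\le D(t)\le\max_a q(t,a)+\varepsilon/2$. The first inequality says that $D$ dominates its Bellman update, so $D\ge V^*$.

Suppose that $q(t,i)<\max_a q(t,a)-\varepsilon/2$. Passing from $s_i$ to $s_{i+1}$ lowers every term with $a\ne i$ by $\eta$. The remaining term becomes $q(t,i)+\varepsilon/2<d(s_i,t)$. Thus $s_i$ is not nearest to $t$.

Every transferred policy therefore satisfies $q(t,\pi(t))\ge D(t)-\varepsilon$. Iterating this inequality gives $V^\pi\ge D-\varepsilon H\ge V^*-\varepsilon H$.

If a source has fewer than $m$ states, a deterministic optimal policy omits some action. In the one-state target that pays 1 for this action and 0 for all others, the transferred policy loses $H$. ∎

PROOF OF THEOREM 1.2. Let $s$ be the source state and $C=H+1$. The equation for $d_L(s,\cdot)$ involves only this function and is a $\gamma$-contraction. We check that $f=CH-V^*$ solves it.

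Using $f$, the distance from the move with reward $C$ to $t[b]$ is $CH-Q^*(t,b)$, whose minimum over $b$ is $f(t)$. The distance from the move with reward 0 to any $t[b]$ is at most $1+\gamma CH=CH-H\le f(t)$. The Hausdorff distance is therefore $f(t)$, as required. The target moves closest to the optimal source move are exactly those maximizing $Q^*(t,b)$. ∎

### 2.2 The upper bound in Theorem 1.3

We build a source with very small rewards, in which a state that gives bad advice can be exchanged for a strictly nearer state.

Let $K$ be the least positive integer with $\gamma^{K-1}\le2\varepsilon$, so that $K\le H\ln\frac1{2\varepsilon}+2$. Put $n_0=1$ and $n_k=(1+n_{k-1})^m$, and set

$$\beta=\frac{\varepsilon}{9H},\qquad L=\Big\lceil H\ln\frac H\beta\Big\rceil,\qquad c=\frac{\beta}{(m+1)LH},\qquad p=\frac{\beta}{mHn_{K-1}}.$$

Note that $\gamma^LH\le\beta$. Finally, let $g_0=c\sum_{j<L}\gamma^j$ and $g_k=\gamma p\,g_{k-1}$.

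**Construction:** A *background* is a sequence $z$ with $z_j\in\{0,c,\dots,(L-j)c\}$ for $0\le j<L$, and $z_j=0$ afterwards. As a state, it pays $z_0$ and goes to $z^+=(z_1,z_2,\dots)$ under every action. We write $\bot$ for the zero background, and call backgrounds of the form $z^+$ *shifted*. Tokens and increments are defined by joint recursion.

- The *level-0 token* over a shifted background $y$ is obtained by adding $c$ to its first $L$ terms. It is again a background.
- For $1\le k\le K$, a *level-$k$ increment* over a background $z$ is one of two operations on a move. Either it adds $g_k$ to the reward, or it transfers probability $p$ from $z^+$ to a level-$(k-1)$ token over $z^+$.
- For $1\le k<K$, a *level-$k$ token* over a shifted background $y$ is a state obtained by applying one level-$k$ increment over $y$ to each move of $y$. Different actions may receive different increments.

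By induction, there are $n_k$ level-$k$ tokens over $y$, each of value $V^*(y)+g_k$. Every level-$k$ increment raises the value of a move by exactly $g_k$.

An *admissible move* $x$ is the move of a background $z$, modified by increments over $z$: at most one of level below $K$, and $j(x)\le m-1$ of level $K$. We record the increments as part of the move. The source consists of all tuples $(x_a)_{a\in A}$ of admissible moves such that

$$j(x_a)\le\#\{b:Q(x_b)<Q(x_a)\}\qquad\text{for every }a.\tag{2}$$

These tuples include all backgrounds and tokens, so they form an MDP. Its rewards lie between $0$ and $Lc+mg_0\le\beta/H$, and its values lie in $[0,\beta]$.

When rewards are nonnegative, equation (1) for $d(\bot,\cdot)$ is Bellman's equation. The distance from $\bot$ to a state, or from its move to another move, is therefore the value of that state or move. For every admissible $x$, source state $s$ and target state $t$, the triangle inequality now gives

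$$d(x,t[a])\le Q^*(t,a)+\beta,\qquad d(s,t)\ge V^*(t)-\beta.\tag{3}$$

Call $a$ *poor* at $t$ if $Q^*(t,a)<V^*(t)-2\beta$. For all such $x$ and $s$, it follows that

$$a\text{ poor at }t\quad\Longrightarrow\quad d(x,t[a])<d(s,t).\tag{4}$$

Set $\theta_0=H/2+5\beta$ and $\theta_k=\gamma\theta_{k-1}+4\beta$.

LEMMA 2.1. *Let $t$ be a target state with $V^*(t)\ge\theta_k$.*

*(a) Let $1\le k\le K$, let $a$ not be poor at $t$, and let $x$ be the move of a background $z$ with at most $m-1$ increments. Then some level-$k$ increment over $z$ strictly decreases $d(x,t[a])$.*

*(b) Let $0\le k<K$ and let $y$ be shifted. Then some level-$k$ token $u$ over $y$ has $d(u,t)<d(y,t)$.*

PROOF. We start with (b) for $k=0$. Since $u$ is a deterministic reward sequence, $d(u,t)$ is the maximum of $\mathbb E\sum_j\gamma^j|r_j-u_j|$ over history-dependent target policies, where $r_j$ is the target's reward at time $j$. The same holds for $y$.

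Fix a maximizing policy for $u$. By (3), its expected return $v$ satisfies
$$v\ge d(u,t)-\beta\ge H/2+3\beta.$$
For $j<L$, the difference $|r_j-u_j|-|r_j-y_j|$ is at most $c$. It equals $-c$ when $r_j\ge\beta/H$, an event of probability at least $\mathbb Er_j-\beta/H$. Using the same policy to bound $d(y,t)$ from below, we get

$$d(u,t)-d(y,t)\le c\sum_{j<L}\gamma^j\Big(1-2\mathbb Er_j+\frac{2\beta}H\Big)\le c(H-2v+4\beta)<0.$$

Next we derive (a) at level $k$ from (b) at level $k-1$. If $R(t,a)\ge\beta$, the reward increment works, because the resulting reward is at most $\beta/H$. Otherwise the next target state $t'$ satisfies
$$\gamma\mathbb EV^*(t')>\theta_k-3\beta=\gamma\theta_{k-1}+\beta.$$
Since $V^*\le H$, the event $V^*(t')\ge\theta_{k-1}$ has probability at least $\beta/H$.

Take an optimal coupling for $d(x,t[a])$. The move $x$ puts mass at most $(m-1)p$ outside $z^+$. The pairs $(z^+,t')$ with $V^*(t')\ge\theta_{k-1}$ therefore have mass at least $\beta/(mH)=n_{K-1}p$. By (b), each such $t'$ is strictly nearer to one of the $n_{k-1}\le n_{K-1}$ level-$(k-1)$ tokens over $z^+$ than to $z^+$ itself. One token thus serves pairs of total mass at least $p$. Reassigning mass $p$ of these pairs to that token gives a strictly cheaper coupling for the incremented move.

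Finally, (a) implies (b) at the same level. Apply (a) to the move of $y$ for each action that is not poor. For poor actions, use any increment and apply (4). ∎

**Universality:** Let $V^*(t)\ge\theta_K$, and let $s=(x_b)_{b\in A}$ be a source state with an optimal action $a$ that is poor at $t$. We show that $s$ is not nearest to $t$.

For $b\ne a$ we have $Q(x_a)\ge Q(x_b)$, so $j(x_b)\le m-2$ by (2). Hence $x_b$ has at most $m-1$ increments. Form $s'$ by replacing $x_a$ with the move of $\bot$, and adding one level-$K$ increment to every other $x_b$. Choose this increment by Lemma 2.1(a) whenever $b$ is not poor.

All moves with $b\ne a$ gain the same value $g_K>0$, so their order is unchanged. The move of $a$ was strictly below none of them, and is now strictly below all of them. Thus (2) still holds, and $s'$ is a source state. By Lemma 2.1(a) and (4), $d(s',t)<d(s,t)$.

Now let $\pi$ be any transferred policy and $\Delta=V^*-V^\pi$. If $V^*(t)\ge\theta_K$, then $\pi(t)$ is not poor, so $\Delta(t)\le2\beta+\gamma\max\Delta$. Otherwise $\Delta(t)\le V^*(t)<\theta_K$. Therefore

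$$\max\Delta\le\max\{2\beta H,\theta_K\}\le\gamma^KH/2+9\beta H\le\gamma\varepsilon H+\varepsilon=\varepsilon H.$$

**Size:** From $\log_2(1+n_k)\le1+m\log_2(1+n_{k-1})$ we get $1+n_k\le4^{m^k}$. There are $(L+1)!$ backgrounds, with at most $K4^{m^{K-1}}$ increments over each. Hence

$$N\le\Big((L+1)!\,\big(1+K4^{m^{K-1}}\big)^m\Big)^m.$$

As $L=O(H\ln H)$, this gives $\ln\ln N\le H\ln m\ln\frac1{2\varepsilon}+O(1)$. ∎

### 2.3 The lower bound in Theorem 1.3

Here all rewards lie in $[0,1]$. We surround one source state by many targets for which its advice is bad, arranged so that no source state can be strictly nearer to two of them. The difficulty is that source rewards may sit at the ends of $[0,1]$, leaving no room for a given perturbation. We first find a direction in which there is room.

A *gauge of range $h$* is a function $\Phi$ on the states of finite MDPs with two properties:

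- $|\Phi|\le h$, and $|\Phi(s)-\Phi(t)|\le d(s,t)$ for all $s,t$.
- For every $s$ and $y\in[-h,h]$, there is a state $t$ of some finite MDP with $\Phi(t)=y$ and $d(s,t)\le|y-\Phi(s)|$.

The zero function is a gauge of range 0.

LEMMA 2.2. *Let $\emptyset\ne B\subseteq A$ and $\chi\in\{-1,0,1\}$, and let $\Phi_a$, $a\in B$, be gauges of range $h$. Put*
$$\phi_a(r,\mu)=\chi\,(r-\tfrac12)+\gamma\mathbb E_\mu\Phi_a.$$
*Then $s\mapsto\max_{a\in B}\phi_a(s[a])$ and $s\mapsto\min_{a\in B}\phi_a(s[a])$ are gauges of range $h'=|\chi|/2+\gamma h$.*

PROOF. The first property follows from (1). For the second, take a move and $f\in[0,1]$. If $\chi\ne0$, change $r$ so that $\chi(r-\frac12)$ goes a fraction $f$ of the way to $\frac12$. Use the second property of $\Phi_a$ to replace each successor by one at which $\Phi_a$ has gone a fraction $f$ of the way to $h$. This raises $\phi_a$ by $f(h'-\phi_a)$. Coupling each successor with its replacement shows that the move travels at most that distance.

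To raise the maximum or minimum by $\xi$ without exceeding $h'$, raise each $\phi_a$ to $\min\{\phi_a+\xi,h'\}$, and leave the moves outside $B$ unchanged. Lowering is symmetric. ∎

Given a gauge $\Phi$, define $M_0=|\Phi|$ and $M_k(u)=\max_a\mathbb E_{P(u,a)}M_{k-1}$.

LEMMA 2.3. *Let $s$ be a state, and let $K\ge1$ and $i\ge0$ be integers with $2^i\ge K\ln m$. There is a gauge of range $h\in[(H-1)/2-i,\ H/2]$ with $M_K(s)\le2\sqrt H$.*

PROOF. Choose $J$ with $\gamma^JH\le1$. Let $\bar r_j(u)$ be the expected reward at time $j$ when action 0 is repeated from $u$. With independent uniform signs $\chi_j$, start from

$$\Phi(u)=\sum_{j<J}\gamma^j\chi_j\big(\bar r_j(u)-\tfrac12\big).$$

By Lemma 2.2, this is a gauge of range $h_0\in[(H-1)/2,H/2]$.

Say that a random gauge has *upper type* $(\alpha,\tau)$ if $\ln\mathbb Ee^{\lambda\Phi(u)}\le\alpha+\tau\lambda^2$ for all $u$ and all $\lambda\ge0$. Define *lower type* in the same way using $-\Phi$. Since $\cosh x\le e^{x^2/2}$, the initial gauge has both types $(0,H/8)$.

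Suppose both types are $(\alpha,\tau)$. Take independent copies $\Phi_0,\Phi_1$, and put $X_a(u)=\gamma\mathbb E_{P(u,a)}\Phi_a$. By Jensen's inequality, each $X_a$ obeys the same bounds. The gauge $\min\{X_0,X_1\}$ has upper type $(2\alpha,\tau/2)$, because it is at most the average of two independent variables. It has lower type $(\alpha+\ln2,\tau)$, because
$$e^{-\lambda\min\{X_0,X_1\}}\le e^{-\lambda X_0}+e^{-\lambda X_1}.$$
Now repeat the step on this new gauge with a maximum, which exchanges the roles of the two types. The result has both types $(2\alpha+\ln4,\tau/2)$.

After $i$ such rounds, both types are $((2^i-1)\ln4,\ 2^{-i}H/8)$, and the range is $\gamma^{2i}h_0\ge h_0-i$. Jensen's inequality also gives $e^{\lambda M_k(u)}\le\sum_a\mathbb E_{P(u,a)}e^{\lambda M_{k-1}}$. Iterating this and averaging over the random gauge, we obtain

$$\lambda\,\mathbb EM_K(s)\le\ln\mathbb Ee^{\lambda M_K(s)}\le K\ln m+\ln2+(2^i-1)\ln4+2^{-i}H\lambda^2/8.$$

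For $\lambda=2^{i+2}/\sqrt H$, the right side is at most $2^i(3+\ln4)$. Hence $\mathbb EM_K(s)\le2\sqrt H$, and some realization has the required property. ∎

Fix a gauge of range $h$, and put $\rho_k=\gamma^k(h-M_k)$. Thus $\rho_k(u)=\gamma\min_a\mathbb E_{P(u,a)}\rho_{k-1}$. For a word $w\in A^k$, let $\Phi_w(u)$ be $\gamma^k$ times the expected value of $\Phi$ after playing $w$ from $u$. By Lemma 2.2, $\Phi_w$ is 1-Lipschitz for $d$.

LEMMA 2.4. *For every state $u$, every $0\le\xi\le\rho_k(u)$ and every labeling $\ell:A^k\to\{-1,1\}$, there is a state $t$ with $d(u,t)\le\xi$ and*
$$\Phi_w(t)=\Phi_w(u)+\ell(w)\,\xi\qquad\text{for all }w\in A^k.$$

PROOF. For $k=0$ this is the second property of a gauge. For $k\ge1$, treat each action $a$ separately. Since $\xi\le\gamma\mathbb E_{P(u,a)}\rho_{k-1}$, we can assign each successor $u'$ a number $\xi_{u'}\in[0,\rho_{k-1}(u')]$ such that $\gamma\mathbb E\,\xi_{u'}=\xi$. Keep the reward, and replace $u'$ by the state given by induction for $\xi_{u'}$ and the labeling $w'\mapsto\ell(aw')$. Taking expectations over $u'$ gives both claims. ∎

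**Changing the value of a move:** We need two more operations on a move $x$. In both, the distance bound follows from (1) by coupling each state with its copy.

- *Lowering.* In a copy of $x$ and its MDP, multiply all rewards by $1-f$. The value drops by $fQ(x)$, and the move travels at most that distance.
- *Raising.* Fix an optimal policy. In a copy, change the reward $r$ of $x$, and of each move prescribed by the policy, to $r+f(1-r)$. All other moves keep their rewards and lead back to the original MDP. The value rises by at least $f(H-Q(x))$, and the move travels at most that distance.

**The targets:** Take an $\varepsilon$-universal source with rewards in $[0,1]$. Let $s$ be a source state with the least optimal value $v$. Let $a$ be optimal at $s$, and fix $b\ne a$. Set

$$K=\Big\lfloor(H-1)\Big(\ln\frac1{2\varepsilon}-\frac5{\sqrt H}\Big)\Big\rfloor,\qquad\xi=\varepsilon H+3,$$

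with $H$ large enough that $K\ge2$. Since $\ln(1/\gamma)\le1/(H-1)$, we have $\gamma^K\ge2\varepsilon(1+5/\sqrt H)$. Lemma 2.3 with $i=O(\ln H)$ gives a gauge for which

$$\rho_K(s)\ge2\varepsilon\Big(1+\frac5{\sqrt H}\Big)\Big(\frac H2-2\sqrt H-O(\ln H)\Big)=\varepsilon H+\varepsilon\sqrt H-O(\ln H).$$

So $\xi\le\rho_K(s)\le H/2$ once $H$ exceeds a threshold depending only on $m$ and $\varepsilon$.

For each labeling $\ell$ of $A^K$, apply the construction of Lemma 2.4 to $s$ and $\xi$. Under action $b$, it replaces each successor $u$ of $s$ by a state $\tilde u$, where $d(u,\tilde u)\le\xi_u\le H/2$ and $\gamma\mathbb E\,\xi_u=\xi$. We make two further changes, on fresh copies of the states concerned:

- At the root, action $a$ receives the move $s[a]$ lowered by $\min\{\xi,v\}$.
- At each $\tilde u$, action 1 receives the move $u[1]$ raised by $\min\{\xi_u,H-Q(u[1])\}$.

Call the resulting root $t_\ell$. Neither change violates the distance bounds, and neither affects words that begin with $b,0$. For all such words $w$, therefore,

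$$d(s,t_\ell)\le\xi,\qquad\Phi_w(t_\ell)=\Phi_w(s)+\ell(w)\,\xi.\tag{5}$$

By the choice of $s$, every source move has value at least $\gamma v$. Hence

$$Q^*(t_\ell,b)\ge\gamma\,\mathbb E\min\{H,\gamma v+\xi_u\},\qquad Q^*(t_\ell,a)=\max\{v-\xi,0\}.$$

If $v\ge\xi$, the first quantity is at least $\gamma^2v\ge v-2$. If $v<\xi$, then $\gamma v+\xi_u\le H$, so it is at least $\xi$. In both cases, playing $a$ at $t_\ell$ loses at least $\xi-2>\varepsilon H$.

**Counting:** By universality, $s$ cannot be a nearest source state to $t_\ell$. Some source state $s_\ell$ therefore has $d(s_\ell,t_\ell)<\xi$. By (5) and the Lipschitz property,

$$\big|\Phi_w(s_\ell)-\Phi_w(s)-\ell(w)\,\xi\big|<\xi$$

for each of the $m^{K-2}$ words $w$ that begin with $b,0$. So $\ell(w)$ is the sign of $\Phi_w(s_\ell)-\Phi_w(s)$, and $s_\ell$ determines $\ell$ on all these words. The source thus has at least $2^{m^{K-2}}$ states, which gives

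$$\ln\ln N\ge H\ln m\ln\frac1{2\varepsilon}-O(\sqrt H).$$

Together with Section 2.2, this proves Theorem 1.3. ∎

## 3. CONCLUSIONS AND FUTURE WORK

With exact distances and target rewards in $[0,1]$, bisimulation-based transfer can succeed from a source chosen without knowledge of the target. Under worst-case tie-breaking, the smallest such source has one state per action if slightly negative rewards are allowed. If its rewards must also lie in $[0,1]$, it is doubly exponentially large for every fixed $\varepsilon<1/2$.

These results do not save computation. The metric is computed from the target's model, and in our constructions this computation does the planning. A good transferred policy is therefore not, by itself, evidence that useful knowledge came from the source. The sources of Theorems 1.1 and 1.2 could serve as controls in transfer experiments.

Three questions remain open. Our lower bound uses ties between nearest states, and we do not know whether it holds when ties are broken by a fixed order. Our doubly exponential source relies on very small differences in distance, so approximate metrics may require larger sources. Finally, we have not determined the smallest universal source with rewards in $[0,1]$ for the lax algorithm.

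## 4. REFERENCES

[1] P. S. Castro and D. Precup. Using bisimulation for policy transfer in MDPs (extended abstract). In *Proceedings of AAMAS*, pages 1399–1400, 2010.

[2] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *Proceedings of UAI*, pages 162–169, 2004.

[3] N. Ferns and D. Precup. Bisimulation metrics are optimal value functions. In *Proceedings of UAI*, 2014.

[4] P. Hajnal, Z. Liu, and G. Turán. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.

[5] C. Phillips. Knowledge transfer in Markov decision processes. Technical report, McGill University, 2006.

[6] Z. Tao, W. Xu, and X. You. A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. In *Advances in Neural Information Processing Systems*, 2025a. arXiv:2509.18714.

[7] Z. Tao, W. Xu, and X. You. A theoretical analysis of state similarity between Markov decision processes. arXiv:2512.17265, 2025b.

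[8] J. Taylor, D. Precup, and P. Panangaden. Bounding performance loss in approximate MDP homomorphisms. In *Advances in Neural Information Processing Systems 21*, pages 1649–1656, 2009.

[9] M. E. Taylor and P. Stone. Transfer learning for reinforcement learning domains: A survey. *Journal of Machine Learning Research*, 10:1633–1685, 2009.
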